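# The Sample Cost of Exchangeability: How Many Extra Examples Make Conformal Prediction Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction is valid for all exchangeable data, but it is usually applied under the stronger IID assumption. The *universality problem* asks whether a predictor that needs to be valid only for IID data can be more informative. Existing universality theorems hold on average over labels, or lose a factor proportional to the number of labels. We treat arbitrary label spaces, measure a prediction set by the utility that it certifies, and answer three questions.

(1) Is conformal prediction universal at the same sample size? It is not. With 16 labels, a predictor that is IID-valid at level 5% can return the correct singleton with probability near one, while every conformal predictor at level $\beta$ does so with worst-case probability at most $\beta+o(1)$.

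(2) How many extra examples restore universality? With $k$ extra examples, the fraction of certified utility that can always be retained is exactly
$$\min\{1,\ \beta (k+1)^{k+1}/k^k\},$$
in the limit of large samples and small IID error. At 95% coverage, seven extra examples suffice and six do not.

(3) How should these examples be used? We give a black-box algorithm, *Reshuffled Audit*, that attains this fraction for all utility functions at once. Its finite-sample guarantee does not depend on the label space.

## 1 Introduction

A prediction set lets a decision maker act with a guarantee. If an action is good for every label in the set, then it is good whenever the set covers the truth. Conformal prediction is the standard way to build such sets, and its coverage guarantee needs only exchangeability. Most of learning theory, however, assumes IID data. For finite samples the two assumptions are far apart: a random ordering of any fixed data set is exchangeable, however unlikely that data set is under IID sampling. A conformal predictor must be valid on all such data sets, and this may make its sets larger. We study the following question:

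> *What does a conformal predictor need in order to match every predictor that is valid for IID data?*

The study of this question goes back to Nouretdinov, V'yugin and Gammerman (2003), and Vovk (2025a) obtained bounds with explicit constants. His theorem has the following consequence. Suppose that there are $K$ labels and that $\Gamma$ has miscoverage at most $\alpha$ for IID data. Then some conformal predictor at level $\beta$ excludes every false label that $\Gamma$ excludes, except with probability $e(K-1)\alpha/\beta$.

This bound is vacuous once $K$ is of order $\beta/\alpha$. For larger label spaces, including those of regression, the theorem controls an average over labels. An average is not enough for a decision maker who guards against the worst label in the set, since a single additional label can destroy the guarantee.

We show that the obstruction is real, and that a number of extra examples independent of the sample size removes it. The exact number is governed by
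$$
c_k=\max_{0\le t\le 1}t(1-t)^k=\frac{k^k}{(k+1)^{k+1}},\qquad c_0=1 .
$$
Our results are as follows.

1. **Exact sample cost.** A level-$\beta$ conformal predictor with $k$ extra examples can always retain a fraction $\min\{1,\beta/c_k\}$ of the certified utility, and no larger fraction (Theorem 2.1). The cost of universality is therefore $(1+o(1))/(e\beta)$ examples as $\beta\to0$.
2. **A lower bound for all conformal predictors.** The hard instances apply to randomized predictors with unlimited computation. For fixed $\beta$ and $k$ they use $O(1/\alpha)$ labels (Theorem 3.1).
3. **An optimal algorithm.** Reshuffled Audit attains the optimal fraction using only calls to the given predictor (Theorem 4.2). With $\lceil 2/\beta\rceil$ extra examples it loses $O(\alpha/\beta)$ utility. No fixed number of extra examples improves this order (Proposition 3.2).
4. **Universality for all labels at once.** For p-values, the factor $K-1$ in the known bound can be replaced by a constant, at the price of an additive term that tends to $c_k$. This additive term is optimal (Corollary 4.3).

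### 1.1 Related Work

We refer to Vovk et al. (2005) and Angelopoulos et al. (2024) for background on conformal prediction.

**Universality.** Among deterministic predictors that ignore the order of the training data, validity under exchangeability characterizes full conformal prediction, up to enlarging the sets (Nouretdinov et al., 2003). Tibshirani et al. (2026) revisit universality from the viewpoint of hypothesis testing. Our subject is the comparison with the larger class of IID-valid predictors. Nouretdinov et al. (2003) made this comparison within the algorithmic theory of randomness. Vovk (2025a,b) made the constants explicit and proved optimality results for some of them. These works compare predictors that receive the same sample. We allow extra examples and determine how many are needed.

**Holding out data.** There are two standard ways to use extra examples. By the finite de Finetti bound of Diaconis and Freedman (1980), an IID-valid predictor trained on $n$ examples is nearly valid under exchangeability if they come from a pool much larger than $n^2$. Alternatively, as in split conformal prediction (Papadopoulos et al., 2002), one can check the predictor on $k$ held-out examples. The rank argument then certifies level $1/(k+1)$.

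Vovk (2025c) showed that passing $k$ held-out checks certifies the smaller level $c_k$ *under the IID assumption*, so the constant itself is not new. We show that reshuffling attains it *under exchangeability*, and that no conformal predictor does better.

**Decisions and techniques.** Our measure of efficiency is based on the max-min utility of Kiyani et al. (2025), whose correspondence between certificates and sets we use in Section 2.2. The upper bound compares leave-out errors within a fixed data set, in the spirit of the jackknife+ analysis (Barber et al., 2021). The lower bound uses the number-on-the-forehead pattern of Chandra et al. (1983) and plurality decoding as in Blum et al. (1993). It also uses a counting argument of the kind familiar from one-inclusion graphs (Haussler et al., 1994; Daniely and Shalev-Shwartz, 2014).

## 2 Fundamentals of Universality

### 2.1 Problem Formulation

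Let $\mathcal X$ be a feature space, $\mathcal Y$ a label space, and $\mathcal Z=\mathcal X\times\mathcal Y$. A *predictor with $n$ examples* maps $z_1,\dots,z_n\in\mathcal Z$ and a test feature $x$ to a set $\Gamma(z_1,\dots,z_n,x)\subseteq\mathcal Y$. It may be randomized. All events and functions below are assumed measurable. The *miscoverage* of $\Gamma$ is
$$\Pr[Y_{n+1}\notin\Gamma(Z_1,\dots,Z_n,X_{n+1})].$$

- $\Gamma$ is **IID-valid at level $\alpha$** if its miscoverage is at most $\alpha$ under $P^{n+1}$, for every distribution $P$ on $\mathcal Z$.
- $\Gamma$ is **conformal at level $\beta$** if its miscoverage is at most $\beta$ under every exchangeable distribution on $\mathcal Z^{n+1}$.

The second class contains full, split and smoothed conformal predictors. Membership is equivalent to having miscoverage at most $\beta$ under a uniformly random ordering of every fixed sequence $z_1,\dots,z_{n+1}$.

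### 2.2 A Decision-Theoretic Perspective

Let $\mathcal A$ be a finite set of actions and $u:\mathcal A\times\mathcal Y\to[0,1]$ a utility. A nonempty set $C$ certifies the utility $\nu(C)=\max_a\inf_{y\in C}u(a,y)$. The *value* of a predictor under IID sampling from $P$ is
$$
V_P(\Gamma)=\mathbb E\big[\nu(C)\,\mathbf 1\{Y_{n+1}\in C\}\big],\qquad C=\Gamma(Z_1,\dots,Z_n,X_{n+1}).
$$
This is the objective of Kiyani et al. (2025), except that a set that misses the label earns nothing.

Working with sets loses no generality. Following their Theorem 2.3, a rule that announces an action $a$ and a utility certificate $b$ defines the set $\{y:u(a,y)\ge b\}$. This set covers the label exactly when the certificate is correct, and it then certifies at least $b$. Our lower bounds therefore apply to every method that issues certificates valid under exchangeability.

The lower bounds use $\mathcal A=\mathcal Y$ and $u(a,y)=\mathbf 1\{a=y\}$. For this *singleton utility*, $V_P(\Gamma)$ is the probability of returning exactly $\{Y_{n+1}\}$.

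### 2.3 The Exact Sample Cost

We can now state the problem.

> **Retention with $k$ extra examples.** A number $q\in[0,1]$ is *attainable at level $\beta$* if for every $\varepsilon>0$ there are $\alpha>0$ and $n_0$ with the following property. For all $n\ge n_0$, all spaces and utilities, and every $\Gamma$ with $n$ examples that is IID-valid at level $\alpha$, there is a level-$\beta$ conformal predictor $\Gamma'$ with $n+k$ examples such that
> $$V_P(\Gamma')\ge q\,V_P(\Gamma)-\varepsilon\quad\text{for every }P .$$
> Let $\rho(\beta,k)$ be the supremum of the attainable $q$.

Conformal prediction is *universal with $k$ extra examples* if $\rho(\beta,k)=1$. The definition allows $\alpha$ to be small relative to $\beta$. This is necessary: by Proposition 3.2, a constant loss is otherwise unavoidable for every fixed $k$.

**Theorem 2.1.** *For every $\beta\in(0,1)$ and every integer $k\ge0$,*
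$$\rho(\beta,k)=\min\{1,\ \beta/c_k\}.$$
*In particular, conformal prediction at level $\beta$ is universal with $k$ extra examples if and only if $c_k\le\beta$.*

| Coverage $1-\beta$ | 75% | 90% | 95% | 99% |
|---|---|---|---|---|
| Extra examples used by the hold-out rank argument | 3 | 9 | 19 | 99 |
| Extra examples that are necessary and sufficient | 1 | 4 | 7 | 37 |

The next two sections give the two halves of the theorem. All proofs are in the appendix.

## 3 The Limits of Conformal Prediction

**Theorem 3.1.** *Fix $k\ge0$, a power of two $K\ge4$, $\lambda\in(0,1]$ and $\eta>0$. If $k=0$, require $\lambda=1$ and set $\xi=0$. If $k\ge 1$, set $\xi=4\lambda^2+1/K$. For all sufficiently large $n$ there are a finite feature space, a label space of size $K$, a deterministic predictor $\Gamma$ with $n$ examples, and a finite family of distributions $\{P_g\}$, such that the following hold for the singleton utility.*

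1. *$\Gamma$ is IID-valid at level $\frac{\lambda K}{2(K-1)^2}+\eta$.*
2. *$V_{P_g}(\Gamma)\ge\lambda-\xi-\eta$ for every $g$.*
3. *For every $\beta$ and every level-$\beta$ conformal predictor $\Gamma'$ with $n+k$ examples, some $g$ satisfies $V_{P_g}(\Gamma')\le\lambda\beta/c_k+\xi+\eta$.*

For $k=0$ and $K=16$, the level in part 1 is below $0.036+\eta$ and the value of $\Gamma$ is at least $1-\eta$. No conformal predictor guarantees a value above $\beta+\eta$. This is essentially the value of the trivial rule that copies $\Gamma$ with probability $\beta$ and otherwise returns $\mathcal Y$.

We now describe the construction. The test label will be predictable only through a parity check that involves about a $1/(k+1)$ fraction of the sample. If such a check is violated, almost any of its members could be the mislabeled one. A conformal predictor must be valid on these ambiguous data sets. We arrange that they are rare under every IID distribution.

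**The checks.** Put
$$M=n+k+1,\qquad N=M^3,\qquad r=\lfloor M/(k+1)\rfloor,\qquad p=\lambda\Big/\binom n{r-1}.$$
Let $\mathcal Y$ be the additive group $\mathbb F_2^{\log_2K}$, and call the elements of $[N]$ *sites*. Include each $r$-subset $h\subseteq[N]$ as an *edge* of a hypergraph $\mathcal H$, independently with probability $p$. For each $r$-subset $h$ and each $v\in h$, draw an independent uniform *mark* $m_{h,v}\in\mathcal Y\setminus\{0\}$. The proof fixes one outcome of these choices. Define the subgroups
$$
\begin{aligned}
C_h&=\Big\{(b_vm_{h,v})_{v\in h}:\ b\in\{0,1\}^h,\ \textstyle\sum_vb_v\text{ is even}\Big\},\\
G_T&=\big\{w\in\mathcal Y^T:\ w|_h\in C_h\text{ for every edge }h\subseteq T\big\}.
\end{aligned}
$$
Here and below, $T$ ranges over the $M$-subsets of $[N]$.

**The distributions.** For $g=(g_T)_T\in\prod_TG_T$ and $v\in[N]$, let
$$
x_v(g)=\big(v,(g_T)_{T\not\ni v}\big),\qquad y_v(g)=\sum_{T\ni v}g_T(v).
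$$
Thus a feature *reports* $g_T$ for every $T$ that avoids its site. Let $\mathcal X$ be the set of all such features. Let $P_g$ be uniform on the $N$ examples $(x_v(g),y_v(g))$.

**The predictor.** Two features are *compatible* if they agree on every $T$ that both report. The predictor $\Gamma$ returns $\mathcal Y$ unless its $n+1$ features are pairwise compatible and have distinct sites.

In the remaining case, let $U$ be the set of these sites and $v_0$ the test site. Every $T\not\supseteq U$ has a unique reported value $\hat g_T$. Compute the offsets
$$o_v=\sum_{T\ni v,\ T\not\supseteq U}\hat g_T(v),\qquad v\in U .$$
Write $y_v$ for the training label at site $v$. An edge $h$ is *usable* if $v_0\in h\subseteq U$ and $y_v+o_v\in\{0,m_{h,v}\}$ for all $v\in h\setminus\{v_0\}$. The predictor returns all labels $y_{v_0}$ such that
$$(y_v+o_v)_{v\in h}\in C_h\quad\text{for every usable edge }h .$$

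A simpler construction shows why the two levels in Section 2.3 must be separated.

**Proposition 3.2.** *Fix $k\ge0$ and $0<\alpha\le\beta\le1/4$. For all sufficiently large $n$ there is a predictor $\Gamma$ with $n$ examples, on finite spaces and IID-valid at level $\alpha$, with the following property. For every level-$\beta$ conformal predictor $\Gamma'$ with $n+k$ examples, some $P$ satisfies*
$$V_P(\Gamma')\le V_P(\Gamma)-\frac{\alpha}{13\beta}$$
*for the singleton utility.*

## 4 The Main Algorithm: Reshuffled Audit

In this section $k\ge1$, and again $M=n+k+1$. The finite-sample version of $c_k$ is
$$
c_{n,k}=\max_{1\le r\le M}\ \frac rM\cdot\frac{\binom{M-r}{k}}{\binom{M-1}{k}} .
$$

A hold-out check examines one split of the data. Our algorithm examines many random splits, so that its chance of accepting depends only on the unordered training sample.

> **Algorithm 1: Reshuffled Audit**
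>
> **Input:** a predictor $\Gamma$ with $n$ examples, data $z_1,\dots,z_{n+k}$, a test feature $x$, a level $\beta$, and an integer $B\ge1$.
>
> 1. Repeat $B$ times independently: shuffle a copy of the data, train $\Gamma$ on its first $n$ examples, and check whether the next example is covered.
> 2. If any check fails, return $\mathcal Y$.
> 3. Otherwise, return $\Gamma(z_1,\dots,z_n,x)$ with probability
> $$q=\min\Big\{1,\ \frac{\beta}{c_{n,k}+8/(B+1)}\Big\},$$
> and return $\mathcal Y$ with the remaining probability.

The analysis rests on an inequality about a fixed data set $z_1,\dots,z_M$. For $j\in[M]$, let $\mathrm{err}_j$ be the miscoverage of $\Gamma$ on a uniformly random ordered $(n+1)$-tuple of distinct indices from $[M]\setminus\{j\}$. For a uniformly random permutation $\sigma$ of $[M]$, let $\ell(\sigma)$ be the probability that $\Gamma$, trained on $z_{\sigma(1)},\dots,z_{\sigma(n)}$, misses the label of $z_{\sigma(M)}$.

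**Lemma 4.1.** *Let $\Gamma$ be any predictor with $n$ examples, and let $\tau\ge0$. If $R\subseteq[M]$ satisfies $\mathrm{err}_j\le\tau$ for all $j\in R$, then*
$$\mathbb E\big[\ell(\sigma)\mathbf 1\{\sigma(M)\in R\}\big]\le c_{n,k}+8\tau .$$
*Moreover, $c_k\le c_{n,k}\le\min\big\{\frac1{k+1},\ c_k\,e^{k/(n+k)}\big\}$.*

To see where $c_k$ comes from, take $\tau=0$. If one of the $k$ unused indices $j$ lies in $R$, then $\Gamma$ cannot err, because the error would count toward $\mathrm{err}_j$. So the only errors that contribute have their test index in $R$ and all $k$ unused indices outside $R$. When $|R|=tM$, this has probability about $t(1-t)^k$.

**Theorem 4.2.** *For every $\Gamma$, the output $\Gamma'$ of Algorithm 1 is conformal at level $\beta$. If $\Gamma$ is IID-valid at level $\alpha$, then for every utility and every $P$,*
$$V_P(\Gamma')\ge q\,\big(V_P(\Gamma)-B\alpha\big).$$
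*In particular, if $k\ge2/\beta$ and $B=\lfloor16/\beta\rfloor$, then $V_P(\Gamma')\ge V_P(\Gamma)-16\alpha/\beta$.*

The algorithm makes at most $B+1$ calls to $\Gamma$. It does not use the utility and never enumerates labels.

Lemma 4.1 also handles all levels simultaneously. An *IID p-variable* is a function $\mathsf p:\mathcal Z^{n+1}\to[0,1]$ with $\Pr[\mathsf p\le t]\le t$ for all $t\in[0,1]$ under every IID law. An *exchangeability p-variable* satisfies the same inequalities under every exchangeable law.

**Corollary 4.3.** *Let $\mathsf p$ be an IID p-variable on $\mathcal Z^{n+1}$, and let $\varepsilon,\delta\in(0,1)$. There is an exchangeability p-variable $\mathsf p'$ on $\mathcal Z^{n+k+1}$ such that, with probability at least $1-\varepsilon$ over any IID training sample,*
$$
\mathsf p'(Z_1,\dots,Z_{n+k},z)\le c_{n,k}+\frac{8}{\varepsilon\delta}\,\mathsf p(Z_1,\dots,Z_n,z)^{1-\delta}\qquad\text{for all }z\in\mathcal Z .
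$$

For comparison, the bound of Vovk (2025a) for all false labels of the test feature is $\frac{e(K-1)}{\varepsilon\delta}\mathsf p^{1-\delta}$, with no extra examples.

The term $c_{n,k}$ cannot be replaced by a constant $c<c_k$. To see this, let $\Gamma$ be IID-valid at level $\alpha$, and let $\mathsf p$ equal $\alpha$ outside $\Gamma$ and $1$ inside. Choose $\beta\in(c,c_k)$. The predictor $\Gamma\cup\{y:\mathsf p'>\beta\}$ is conformal at level $\beta$. For small $\alpha$ it would equal $\Gamma$ with probability at least $1-\varepsilon$, which contradicts Theorem 2.1.

## 5 Discussion and Future Work

Over general label spaces, requiring validity under exchangeability can cost almost all of the certified utility. This cost disappears once $c_k\le\beta$, provided that the IID error is small and the sample is large.

The hard instances have very large feature spaces and are designed for the proof. They do not show that conformal prediction is inefficient on common data sets. For $k\ge1$, the exact ratio in Theorem 2.1 is approached by instances whose value $\lambda$ is a small constant. The additive loss is still at least $1/130$ whenever $\beta\le c_k/2$ (Appendix A.1), but we do not determine its exact value. Finally, when $\beta$ is close to $c_k$, Algorithm 1 needs a large $B$ and hence a very small $\alpha$. The exact trade-off among $\alpha$, $\beta$ and $k$ in this range remains open.

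## References

- Angelopoulos, A. N., Barber, R. F., and Bates, S. (2024). Theoretical foundations of conformal prediction. arXiv:2411.11824.
- Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, 49.
- Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. *Journal of Computer and System Sciences*, 47.
- Chandra, A. K., Furst, M. L., and Lipton, R. J. (1983). Multi-party protocols. *STOC*.
- Daniely, A. and Shalev-Shwartz, S. (2014). Optimal learners for multiclass problems. *COLT*.
- Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Annals of Probability*, 8.
- Haussler, D., Littlestone, N., and Warmuth, M. K. (1994). Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58.
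- Kiyani, S., Pappas, G., Roth, A., and Hassani, H. (2025). Decision theoretic foundations for conformal prediction: Optimal uncertainty quantification for risk-averse agents. arXiv:2502.02561.
- Nouretdinov, I., V'yugin, V., and Gammerman, A. (2003). Transductive confidence machine is universal. *ALT*.
- Papadopoulos, H., Proedrou, K., Vovk, V., and Gammerman, A. (2002). Inductive confidence machines for regression. *ECML*.
- Tibshirani, R. J., Barber, R. F., and Ramdas, A. (2026). Conformal prediction through the lens of hypothesis testing: Universality, impossibility, and optimality. arXiv:2608.27310.
- Vovk, V. (2025a). Universality of conformal prediction under the assumption of randomness. arXiv:2502.19254.
- Vovk, V. (2025b). Randomness, exchangeability, and conformal prediction. arXiv:2501.11689.
- Vovk, V. (2025c). Inductive randomness predictors: beyond conformal. arXiv:2503.02803.
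- Vovk, V., Gammerman, A., and Shafer, G. (2005). *Algorithmic Learning in a Random World*. Springer.

## A Proofs

Throughout, $o(1)$ refers to $n\to\infty$ with the parameters of the statement held fixed.

### A.1 Proof of Theorem 2.1

We deduce the theorem from Theorem 3.1, Lemma 4.1 and Theorem 4.2, which are proved below.

**Part 1: Attainability.** For $k=0$, return $\Gamma$ with probability $\beta$ and $\mathcal Y$ otherwise. This predictor is conformal at level $\beta$ and has value at least $\beta V_P(\Gamma)$.

For $k\ge1$, Lemma 4.1 gives $c_{n,k}\to c_k$. Choose $B$ and $n_0$ so that the number $q$ in Algorithm 1 is at least $\min\{1,\beta/c_k\}-\varepsilon/2$ for all $n\ge n_0$. Take $\alpha=\varepsilon/(2B)$ and apply Theorem 4.2.

**Part 2: Optimality.** Let $q\le1$ satisfy $\gamma:=q-\beta/c_k>0$. Apply Theorem 3.1, with $\lambda=1$ if $k=0$ and $\lambda=\gamma/16$ otherwise. For every conformal $\Gamma'$ at level $\beta$, some $g$ satisfies
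$$
qV_{P_g}(\Gamma)-V_{P_g}(\Gamma')\ \ge\ \gamma\lambda-2\xi-2\eta\ \ge\ \frac{\gamma^2}{32}-\frac2K-2\eta .
$$
Given any $\alpha>0$, choose $K$ large and $\eta$ small, so that $\Gamma$ is IID-valid at level $\alpha$ and the right side exceeds $\gamma^2/64$. This holds for all large $n$. The definition of attainability therefore fails at $\varepsilon=\gamma^2/64$. ∎

If $\beta\le c_k/2$, then $q=1$ gives $\gamma\ge1/2$. The display then yields the additive loss $1/130$ mentioned in Section 5.

### A.2 Proof of Theorem 3.1

We first prove a concentration bound that is uniform over data distributions.

**Lemma A.1.** *Let $N=(n+k+1)^3$, let $r\le n+1$ satisfy $r/\log n\to\infty$, and let $\mathcal D$ be a fixed finite set. For each $r$-subset $h\subseteq[N]$, let $E_h$ be a random subset of $([N]\times\mathcal D)^{n+1}$, with these subsets independent. Assume that in every sequence in $E_h$, each site of $h$ occurs exactly once. For a distribution $\mu$ on $[N]\times\mathcal D$, put*
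$$F(\mu)=\sum_h\mu^{n+1}(E_h).$$
*If $\mathbb EF(\mu)\le\theta_n\le1$ for every $\mu$, then $\sup_\mu F(\mu)\le\theta_n+o(1)$ with probability $1-o(1)$.*

*Proof.* Fix $\mu$, write $\mu_v$ for the probability of site $v$, and put $j=n+1-r$. The probability that each site of $h$ occurs exactly once is
$$\frac{(n+1)!}{j!}\Big(\prod_{v\in h}\mu_v\Big)\Big(1-\sum_{v\in h}\mu_v\Big)^{j}.$$
This multinomial likelihood is maximized at $\mu_v=1/(n+1)$ for $v\in h$. Using $s!\le e\sqrt s\,(s/e)^s$ and $j^j/j!\le e^j$, we get
$$
\mu^{n+1}(E_h)\le\frac{(n+1)!}{(n+1)^{n+1}}\cdot\frac{j^j}{j!}\le e\sqrt{n+1}\,e^{-r}=:\omega .
$$
So $F(\mu)$ is a sum of independent variables in $[0,\omega]$, and its variance is at most $\omega\,\mathbb EF(\mu)\le\omega$. Bernstein's inequality gives
$$\Pr[F(\mu)>\theta_n+1/n]\le\exp\big(-1/(3n^2\omega)\big).$$

Consider the distributions whose probabilities are multiples of $1/(4^nN|\mathcal D|)$. There are at most $\exp(\mathrm{poly}(n))$ of them, whereas $1/\omega$ grows faster than every polynomial. With probability $1-o(1)$, all of them satisfy $F\le\theta_n+1/n$.

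Every $\mu$ is within total variation distance $4^{-n}$ of one of these distributions. A sequence lies in at most $2^{n+1}$ of the sets $E_h$. The approximation therefore changes $F$ by at most $(n+1)2^{n+1}4^{-n}=o(1)$. ∎

**Step 1: Choosing the hypergraph and the marks.** For a given $\mathcal H$, draw a uniformly random sequence of $M$ distinct sites. Let $T$ be their set, let $v_0$ be the last site, and let $U$ consist of $v_0$ and the first $n$ sites. Let $D_U$ and $D_T$ count the edges through $v_0$ that are contained in $U$ and in $T$, respectively.

Next, consider sequences of $n+1$ pairs $(v,\Delta)\in[N]\times\mathcal Y$. When their sites are distinct, write $\Delta_v$ for the *deviation* paired with site $v$. Put $E_h=\emptyset$ if $h\notin\mathcal H$. For $h\in\mathcal H$, let $E_h$ consist of the sequences such that:

- the sites are distinct and include all of $h$, and the last site lies in $h$;
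- $\Delta_v\in\{0,m_{h,v}\}$ for each site $v\in h$ other than the last site;
- $(\Delta_v)_{v\in h}\ne0$.

Write $\kappa=K/(2(K-1)^2)$. We claim that $\mathcal H$ and the marks can be chosen so that:

- **(a)** $\mathbb ED_U=\lambda+o(1)$;
- **(b)** the expected number of edges contained in $T$ is $\lambda/c_k+o(1)$;
- **(c)** $\mathbb E\binom{D_T}2\le4\lambda^2$, and this expectation is zero if $k=0$;
- **(d)** $\sup_\mu\sum_h\mu^{n+1}(E_h)\le\lambda\kappa+o(1)$.

The number $|\mathcal H|$ is binomial with mean $p\binom Nr\ge\lambda N/r\to\infty$. Hence the edge density $\hat p=|\mathcal H|/\binom Nr$ is $(1+o(1))p$ with probability $1-o(1)$. The expectations in (a) and (b) equal $\hat p\binom n{r-1}$ and $\hat p\binom Mr$. Both claims follow, because
$$
\frac{\binom n{r-1}}{\binom Mr}=\frac rM\prod_{i=1}^k\frac{n+i-r+1}{n+i}\ \longrightarrow\ c_k .
$$

If $k=0$, then $T$ has a single $r$-subset, so (c) holds. If $k\ge1$, the mean over $\mathcal H$ of the quantity in (c) is at most
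$$\frac12\Big(p\binom{M-1}{r-1}\Big)^2\ \longrightarrow\ \frac{\lambda^2}2\Big(1+\frac1k\Big)^{2k}<3.7\lambda^2 .$$
By Markov's inequality, (c) holds with probability bounded away from zero.

For (d), fix $\mu$. Let $d=\mu(\Delta\neq0)$ and $\pi=1/(K-1)$. A candidate edge is specified by choosing $r-1$ of the first $n$ positions, and it lies in $\mathcal H$ with probability $p$. Let $S\sim\mathrm{Bin}(r-1,d)$ count the nonzero deviations at those positions.

Given a sequence with distinct sites, these $S$ deviations all equal their marks with probability $\pi^S$. If $S=0$, membership in $E_h$ requires the last deviation to be nonzero. Dropping the requirement of distinct sites, we obtain
$$
\mathbb E\sum_h\mu^{n+1}(E_h)\le p\binom n{r-1}\Big(d(1-d)^{r-1}+\mathbb E\big[\pi^S\mathbf 1\{S\ge1\}\big]\Big).
$$
We have $d(1-d)^{r-1}\le1/r$. For $r\ge3$ we also have $\Pr[S=1]\le1/2$, so the last expectation is at most $(\pi+\pi^2)/2=\kappa$. The bound is thus at most $\lambda(\kappa+1/r)\le1$. By Lemma A.1, (d) holds with probability $1-o(1)$.

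For large $n$, all four properties hold together with positive probability. Fix such an outcome.

**Step 2: The value of $\Gamma$.** Suppose that the $n+1$ features are $x_v(g)$ for a common $g$, with distinct sites $v\in U$. Write the labels as $y_v=y_v(g)+\Delta_v$. Since $\mathcal Y$ has characteristic two,
$$y_v+o_v=\Delta_v+\sum_{T\supseteq U}g_T(v).$$
An edge $h\subseteq U$ is contained in every $T\supseteq U$. So the last sum, viewed as a vector indexed by $h$, lies in $C_h$. In particular, its coordinate at $v$ lies in the subgroup $\{0,m_{h,v}\}$. For an edge with $v_0\in h\subseteq U$, it follows that
$$
\begin{aligned}
h\text{ is usable}&\iff\Delta_v\in\{0,m_{h,v}\}\text{ for all }v\in h\setminus\{v_0\},\\
(y_v+o_v)_{v\in h}\in C_h&\iff(\Delta_v)_{v\in h}\in C_h .
\end{aligned}\tag{1}
$$

Under $P_g$ all deviations vanish. Every edge with $v_0\in h\subseteq U$ is then usable, and it admits the true label and no other. The probability of a repeated site among $M$ draws is at most $M^2/N=o(1)$. Since $\mathbf 1\{D_U\ge1\}\ge D_U-\binom{D_U}2$ and $D_U\le D_T$, properties (a) and (c) give
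$$V_{P_g}(\Gamma)\ge\lambda-\xi-o(1).$$
This proves part 2.

**Step 3: Validity under every IID distribution.** Let $P$ be any distribution on $\mathcal X\times\mathcal Y$. There are two cases.

*Case 1: some $M$-set $T$ contains the site with probability greater than $1/2$.* By Hoeffding's inequality, at least $n/4$ of the $n+1$ sites fall in $T$, except with probability $e^{-n/8}$. The probability that $s$ IID draws from an $M$-set are distinct is maximized by the uniform distribution, by Maclaurin's inequality. It is therefore at most $\exp(-s(s-1)/(2M))$. So a site repeats, and $\Gamma$ returns $\mathcal Y$, with probability $1-o(1)$.

*Case 2: every $T$ is reported with probability at least $1/2$.* For each $T$, let $g_T$ be a most probable reported value. This defines an element $g\in\prod_TG_T$. Call a feature at site $v$ *regular* if it equals $x_v(g)$.

An irregular feature reports some $w\ne g_T$ for some $T$. The value $w$ accounts for at most half of the probability of reporting $T$. Hence this feature is incompatible with an independent draw with probability at least $1/4$. It follows that
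$$\Pr[\text{the features are pairwise compatible and one is irregular}]\le(n+1)(3/4)^n .$$

Now map an example with site $v$ and label $y$ to the pair $(v,\,y+y_v(g))$. Let $\mu$ be the image of $P$ under this map. Suppose that all features are regular and that $\Gamma$ errs. By (1), and because $0\in C_h$, the image of the sample lies in some $E_h$. By (d), this has probability at most $\lambda\kappa+o(1)$.

The bounds in both cases are uniform in $P$. This proves part 1.

**Step 4: The value of any conformal predictor.** Let $\Gamma'$ be conformal at level $\beta$, with $M-1$ examples. Draw $g$ uniformly from $\prod_TG_T$, and then draw $M$ examples from $P_g$. Their sites are distinct with probability $1-o(1)$.

Condition on the set $T$ of sites and on $g_{T'}$ for all $T'\ne T$. None of the $M$ features reports $g_T$, so all of them are now fixed. The label vector is $y^0+w$, where $y^0\in\mathcal Y^T$ is fixed and $w=g_T$ is uniform on $G_T$. The order of the sites remains uniformly random.

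For any $w\in\mathcal Y^T$, consider the data set with these features and labels $y^0+w$. Take site $v$ as the test example and present the others in random order. Let $s_v(w)$ be the probability that $\Gamma'$ returns the correct singleton, and let $\ell_v(w)$ be the probability that it misses the label. Conformal validity gives
$$\sum_{v\in T}\ell_v(w)\le\beta M\qquad\text{for every }w\in\mathcal Y^T.\tag{2}$$
Note that (2) also holds for $w\notin G_T$. We bound $\mathbb E_ws_v(w)$ according to how many edges inside $T$ contain $v$.

*No edge.* The coordinate $w_v$ is uniform on $\mathcal Y$ and independent of the other coordinates. So $\mathbb E_ws_v(w)\le1/K$.

*At least two edges.* We use the bound $s_v\le1$. By (c), the test site is of this kind with probability at most $4\lambda^2$.

*Exactly one edge.* For an edge $h\subseteq T$, let $R_h$ be the set of its sites that lie in no other edge inside $T$. For $v\in R_h$, let $\phi_v\in\mathcal Y^T$ equal $m_{h,v}$ at $v$ and zero elsewhere.

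The vectors $w$ and $w+\phi_v$ give $\Gamma'$ the same input when $v$ is the test site, but they have different test labels. Therefore
$$s_v(w)\le\ell_v(w+\phi_v).$$
For $v,v'\in R_h$ we have $\phi_v+\phi_{v'}\in G_T$. So $w+\phi_v$ is uniform on a coset of $G_T$ that does not depend on $v\in R_h$. Letting $w'$ be uniform on this coset, and applying (2),
$$\sum_{v\in R_h}\mathbb E_ws_v(w)\le\mathbb E_{w'}\sum_{v\in R_h}\ell_v(w')\le\beta M .$$
The test site is uniform on $T$, so each edge inside $T$ contributes at most $\beta$ to the value.

If $k=0$, then $p=1$ and $r=M$, so only the third case occurs. Averaging over $T$ and using (b), we conclude that for every $k$,
$$\mathbb E_gV_{P_g}(\Gamma')\le\lambda\beta/c_k+\xi+o(1).$$
The error term does not depend on $\beta$ or $\Gamma'$. Some $g$ has value at most this average, which proves part 3. ∎

### A.3 Proof of Proposition 3.2

**Step 1: Construction.** Put $\gamma=2\beta\le1/2$, and fix $0<\lambda<\alpha/\gamma$, so that $\lambda<1/2$. Let $\mathcal Y=\mathbb Z_K$, $M=n+k+1$, $N=M^3$ and $r=\lceil\sqrt n\rceil$. Include each $r$-subset of $[N]$ in $\mathcal H$ independently with probability $p=\lambda/\binom nr$.

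A parameter $g$ consists of a table $f\in\mathcal Y^{N}$ and, for each edge $h$, shares $(f_{h,v})_{v\in h}$ in $\mathcal Y^N$ that sum to $f$. Under $P_g$, the site $v$ is uniform and the feature is $(v,(f_{h,v})_{h\ni v})$. The label is $f(v)$ with probability $1-\gamma$, and $f(v)+1$ otherwise.

The predictor $\Gamma$ returns $\mathcal Y$ if any of its $n+1$ sites repeats. Otherwise, for each edge contained in the training sites, it adds the shares to obtain a table. The edge *passes* if this table mislabels at most $t=(\gamma+n^{-1/3})(n-r)$ of the other $n-r$ training examples. The predictor returns the singleton predicted by the first passing edge, in a fixed order. If no edge passes, it returns $\mathcal Y$.

Let $D$ count the edges inside a uniformly random $n$-subset of $[N]$. We can fix $\mathcal H$ so that:

- its edge density is $(1+o(1))p$;
- $\mathbb E\binom D2\le\frac23\lambda^2$;
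- uniformly over all distributions of the site,
$$\sum_{h\in\mathcal H}\Pr[\text{the $n+1$ sites are distinct and the first $n$ contain }h]\le\lambda+o(1).\tag{3}$$

The first property holds with probability $1-o(1)$, because $\mathbb E|\mathcal H|\to\infty$. The second holds with probability at least $1/4$ by Markov's inequality, because the mean over $\mathcal H$ is at most $\lambda^2/2$. The third holds with probability $1-o(1)$ by Lemma A.1, because the sum has mean at most $p\binom nr=\lambda$.

**Step 2: Validity.** Fix any $P$ and a set $Q$ of $r$ training positions. Let $A_Q$ be the event that all sites are distinct and that the sites in $Q$ form an edge. This event and the resulting table are invariant under permutations of the other $n-r+1$ examples.

If $\Gamma$ errs using this edge, then the table mislabels at most $t+1$ of those examples, and the test example is one of them. By symmetry, this has probability at most
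$$\frac{t+1}{n-r+1}\Pr[A_Q]=(\gamma+o(1))\Pr[A_Q].$$
Summing over $Q$ and applying (3) bounds the miscoverage by $\gamma\lambda+o(1)$. This is at most $\alpha$ for large $n$.

**Step 3: Values.** Let $s=\Pr[D\ge1]$. Then
$$s\ge\mathbb ED-\mathbb E\tbinom D2\ge\tfrac23\lambda-o(1).$$
Under $P_g$, every edge decodes to $f$, and a given edge passes with probability $1-o(1)$ by Hoeffding's inequality. Hence $V_{P_g}(\Gamma)\ge(1-\gamma)s-o(1)$ for every $g$.

Now let $\Gamma'$ be conformal at level $\beta$, and draw $g$ uniformly. With probability $1-o(1)$ the $M$ sites are distinct. Let $T$ be their set.

If $T$ contains no edge, then every edge has an unobserved share, so the features are independent of $f$. The test label is then uniform given the input, and the conditional value is at most $1/K$.

The set $T$ contains an edge with probability at most
$$s+(1+o(1))\,p\Big[\tbinom Mr-\tbinom nr\Big]=s+o(1).$$
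Conditionally on such a $T$ and on $g$, the examples are exchangeable, so the conditional miscoverage is at most $\beta$. Given also the input, any singleton is correct with probability at most $1-\gamma$ and wrong with probability at least $\gamma$. So $\Gamma'$ returns a singleton with conditional probability at most $\beta/\gamma=1/2$, and its conditional value is at most $(1-\gamma)/2$.

Combining these bounds, some $g$ satisfies
$$V_{P_g}(\Gamma)-V_{P_g}(\Gamma')\ge\frac{(1-\gamma)s}2-\frac1K-o(1)\ge\frac\lambda6-\frac1K-o(1).$$
Taking $\lambda$ close to $\alpha/(2\beta)$ and $K$ large makes this at least $\alpha/(13\beta)$. ∎

### A.4 Proof of Lemma 4.1

For a set $R\subseteq[M]$, write $r=|R|$ and $I=\sigma(M)$. Let $L$ be the number of indices among $\sigma(n+1),\dots,\sigma(n+k)$ that lie in $R$. Then
$$\Pr[I\in R,\ L=0]=\frac rM\cdot\frac{\binom{M-r}k}{\binom{M-1}k}\le c_{n,k}.\tag{4}$$

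**Step 1: Bounds on $c_{n,k}$.** Suppose that $R$ includes each index independently with probability $1/(k+1)$. The probability in (4) then averages to $c_k$, so $c_{n,k}\ge c_k$.

For a fixed $R$, each of the last $k+1$ positions is equally likely to be the only one of them whose index lies in $R$. These events are disjoint, so $c_{n,k}\le1/(k+1)$. Finally, for $r\ge1$ the probability in (4) is at most
$$\frac rM\Big(\frac{M-r}{M-1}\Big)^k\le c_k\Big(\frac M{M-1}\Big)^k\le c_k\,e^{k/(n+k)} .$$

**Step 2: Charging errors to the unused indices.** Fix a position $i\in\{n+1,\dots,n+k\}$. Given $\sigma(i)=j$, the tuple $(\sigma(1),\dots,\sigma(n),\sigma(M))$ is a uniformly random tuple of distinct indices from $[M]\setminus\{j\}$. Thus $\mathbb E[\ell\mid\sigma(i)=j]=\mathrm{err}_j$. With $b=kr/M$, we obtain
$$\mathbb E[\ell L]=\frac kM\sum_{j\in R}\mathrm{err}_j\le b\tau .$$
For every $s>0$ we have $\ell\,\mathbf 1\{I\in R\}\le\mathbf 1\{I\in R,\ L<s\}+\ell L/s$. Hence
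$$\mathbb E\big[\ell\,\mathbf 1\{I\in R\}\big]\le\Pr[I\in R,\ L<s]+b\tau/s .\tag{5}$$

**Step 3: Choosing $s$.** If $b\le8$, take $s=1$. The claim follows from (4) and (5).

If $b>8$, take $s=b/8$, so that the last term in (5) is $8\tau$. Given $I\in R$, the variable $L$ is hypergeometric with mean
$$\frac{k(r-1)}{M-1}\ge b-1\ge\frac{7b}8 .$$
The expectation of a convex function of a sum sampled without replacement is at most its expectation under sampling with replacement (Hoeffding, 1963, Theorem 4). Since $1-e^{-2}\ge6/7$, this gives
$$\mathbb E[e^{-2L}\mid I\in R]\le\exp\big(-(1-e^{-2})\,7b/8\big)\le e^{-3b/4}.$$
By Markov's inequality, $\Pr[L<b/8\mid I\in R]\le e^{-b/2}$. Since $\Pr[I\in R]=b/k$, it follows that
$$\Pr[I\in R,\ L<s]\le\frac{be^{-b/2}}k\le\frac{8e^{-4}}k<\frac1{4k}\le c_k\le c_{n,k}.$$
Here we used $kc_k=(1-\frac1{k+1})^{k+1}\ge1/4$. Substituting into (5) completes the proof. ∎

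### A.5 Proof of Theorem 4.2

**Part 1: Validity.** Fix $z_1,\dots,z_M$, and present them in a uniformly random order $\sigma$. Given $\sigma$, the $B$ checks fail independently, each with probability $\mathrm{err}_{\sigma(M)}$.

Let $\theta$ be the minimum of $B$ independent uniform variables on $[0,1]$, independent of $\sigma$. Then $\Pr[\theta\ge t]=(1-t)^B$ and $\mathbb E\theta=1/(B+1)$. The miscoverage of $\Gamma'$ is
$$
q\,\mathbb E\big[\ell(\sigma)(1-\mathrm{err}_{\sigma(M)})^B\big]=q\,\mathbb E\big[\ell(\sigma)\mathbf 1\{\mathrm{err}_{\sigma(M)}\le\theta\}\big].
$$
Condition on $\theta$, and apply Lemma 4.1 with $\tau=\theta$ and $R=\{j:\mathrm{err}_j\le\theta\}$. The miscoverage is at most $q\,(c_{n,k}+8/(B+1))\le\beta$.

**Part 2: Value.** A shuffled IID sample is IID, so each check fails with probability at most $\alpha$. All checks pass with probability at least $1-B\alpha$. On that event, $\Gamma'$ copies $\Gamma$ with probability $q$, using an independent coin. Certified utilities lie in $[0,1]$, so $V_P(\Gamma')\ge q(V_P(\Gamma)-B\alpha)$.

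If $k\ge2/\beta$ and $B=\lfloor16/\beta\rfloor$, then $c_{n,k}\le\beta/2$ and $8/(B+1)\le\beta/2$. Hence $q=1$ and $B\alpha\le16\alpha/\beta$. ∎

### A.6 Proof of Corollary 4.3

Let $A(z_1,\dots,z_{n+k})$ be the average of $\delta\,\mathsf p^{\delta-1}$ over all ordered $(n+1)$-tuples of distinct training indices. Under IID sampling,
$$\mathbb EA\le\int_0^1\delta t^{\delta-1}\,dt=1 .$$
So $A\le1/\varepsilon$ with probability at least $1-\varepsilon$. Define $\mathsf p'=1$ if $A>1/\varepsilon$, and otherwise define
$$\mathsf p'(z_1,\dots,z_{n+k},z)=\min\Big\{1,\ c_{n,k}+\frac8{\varepsilon\delta}\,\mathsf p(z_1,\dots,z_n,z)^{1-\delta}\Big\}.$$
The stated inequality holds whenever $A\le1/\varepsilon$. It remains to check validity.

Fix $z_1,\dots,z_M$ and $s<1$. If $s<c_{n,k}$, the event $\{\mathsf p'\le s\}$ is empty. Otherwise, choose $t\ge0$ so that $s=c_{n,k}+8\tau$, where $\tau=t^{1-\delta}/(\varepsilon\delta)$. Then $\mathsf p'\le s$ holds exactly when $A\le1/\varepsilon$ and $\mathsf p\le t$.

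Let $\Gamma$ return the labels with $\mathsf p>t$. Let $R$ be the set of indices $j$ such that the data set without $z_j$ has $A\le1/\varepsilon$. For $j\in R$, all p-values entering that average are positive, and each satisfies
$$\mathbf 1\{\mathsf p\le t\}\le t^{1-\delta}\,\mathsf p^{\delta-1}.$$
Averaging gives $\mathrm{err}_j\le\tau$. By Lemma 4.1, the event $\{\mathsf p'\le s\}$ has probability at most $c_{n,k}+8\tau=s$ under a uniformly random ordering. ∎
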